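# SNR Walls and Resolution Limits of Sparse Arrays in Unknown Bounded Noise Fields

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper studies the best worst-case angular resolution attainable by a linear array of $M$ sensors when white noise is accompanied by a diffuse field whose angular density is bounded by a fixed constant but otherwise unknown. The scene contains up to $M^\kappa$ uncorrelated Gaussian sources, whose powers are known only within a factor of two, and the per-sensor Signal-to-Noise Ratio (SNR) scales as $M^{-\alpha}$. For $\alpha>2$, no geometry can reliably detect a source. For $2-\kappa/2<\alpha<2$, the best resolution over all real sensor positions is $\Theta(M^{-2}\log M)$. Nested and coprime arrays attain it, although other arrays have arbitrarily smaller white-noise Cramér-Rao Bounds (CRBs). For $\kappa<1$ this range is sharp: when $\alpha<2-\kappa/2$, suitable large-aperture arrays attain resolution $\exp(-M^{\Omega(1)})$. The impossibility results hold for any number of snapshots, and the positive results need polynomially many.**

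*Index Terms*—**Measurement-dependent SNR, minimax resolution, SNR wall, sparse arrays, unknown noise fields.**

## I. Introduction

Nested and coprime arrays produce $\Theta(M^2)$ consecutive correlation lags from $M$ sensors [2], [3]. They are therefore credited with an angular resolution of order $M^{-2}$, against $M^{-1}$ for a Uniform Linear Array (ULA). Yet $M$ sensors can be spread over any aperture. It is natural to ask whether $M^{-2}$ is a fundamental limit, and how low the SNR can fall before the benefit disappears.

Existing analyses in white noise are of two main kinds. The first concerns algorithms: Sarangi *et al.* [4] proved that coarray ESPRIT on a nested array handles a fixed number of sources at separations of order $M^{-2}$. The second concerns the CRB, which was studied at high SNR in [5]. Shahsavari and Pal [1] determined the order of the two-source CRB of every geometry in a measurement-dependent SNR (MD-SNR) regime, where the SNR decays as $M^{-\alpha}$ with $\alpha\ge1$. These results show that sparse arrays improve on the ULA. They do not identify a best geometry, since dilating an array makes its CRB arbitrarily small.

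At such low SNR, a slight anisotropy of the ambient noise can carry more power than the sources. Direction finding in unknown noise fields has been studied through invariance assumptions, perturbation analysis and parametric noise models [6], [7], [8]. In detection theory, noise uncertainty creates an *SNR wall*, below which additional samples do not help [9]. Closest in method is the work on the set of spectra consistent with finitely many correlation lags [10], [11]. To our knowledge, none of these works optimizes the wall or the resolution over all array geometries.

**Our Contributions:** We add to the white noise an unknown field of bounded angular density. We consider up to $K$ uncorrelated sources with powers known within a factor of two, and measure resolution by the worst-case Hausdorff error.

1. The lowest SNR at which any linear array can reliably detect a source has order $M^{-2}$.
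2. To resolve below a small multiple of $M^{-2}$, every linear array needs an SNR of order at least $\sqrt K/M^2$. This is tight up to logarithmic factors when $K$ is at most a small multiple of $M/\log^5M$.
3. For $K$ polynomial in $M$ and SNR exponents strictly between these two levels, the optimal resolution is $\Theta(M^{-2}\log M)$. Nested and coprime arrays are then order-optimal among all linear arrays, whatever their aperture.

The main step is a masking theorem valid for arbitrary real sensor positions. It shows that an isolated source can be imitated *exactly* by a bounded field together with changes in the powers of a few sources elsewhere.

## II. Problem Formulation and Review of Past Work

### A. Measurement Model

Consider $M\ge2$ sensors at real positions $\mathcal D=\{d_1,\dots,d_M\}$, in units of half a wavelength. A direction is represented by half its sine, $\theta\in\mathcal I=[-\frac12,\frac12]$. Write $e(x)=e^{2\pi\mathrm i x}$ and $\mathbf a(\theta)=(e(d_m\theta))_{m=1}^M$. We observe $L$ independent snapshots $\mathbf y_l\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf R)$, where

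$$
\mathbf R=\mathbf I+\int_{\mathcal I}\mathbf a\mathbf a^H\,d\mu+\int_{\mathcal I}\mathbf a\mathbf a^H f(\theta)\,d\theta . \tag{1}
$$

The assumptions are as follows.

- **(A1)** The *scene* is $\mu=\sum_{k=1}^{K'}s_k\delta_{\theta_k}$, with $0\le K'\le K$ and per-sensor SNRs $s_k\in[s,2s]$. No separation is assumed.
- **(A2)** The *field* $f$ is any measurable function with $0\le f\le\epsilon$.
- **(A3)** The positive parameters $\sigma^2,s,\epsilon,K$ are known, while $\mu$ and $f$ are unknown. We normalize $\sigma^2=1$.

Distances between directions are taken modulo one. Let $d_H$ denote the resulting Hausdorff distance, with the empty set at infinite distance from every nonempty set.

The *resolution* $\rho_{\mathcal D}$ is the infimum of the finite $\rho$ for which some estimator $\widehat S$ satisfies

$$
\mathbb P\big(d_H(\widehat S,\operatorname{supp}\mu)\le\rho\big)\ge 2/3
$$

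for all admissible $(\mu,f)$. Thus every source must be found within $\rho$, and nothing may be reported farther than $\rho$ from all sources. The value $\rho_{\mathcal D}=\infty$ means that even the presence of a source cannot be decided reliably. We study

$$
\rho^*=\inf_{|\mathcal D|=M}\rho_{\mathcal D}.
$$

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

### B. Review of the CRB in Measurement-Dependent SNR Regimes

The MD-SNR regime is

$$
s=c_0M^{-\alpha},\qquad c_0,\alpha>0. \tag{2}
$$

Suppose that $f=0$ and $\alpha\ge1$, and that there are two sources of equal known power, one in a known direction. By [1, Theorem 1], the CRB of their separation is

$$
\mathrm{CRB}_{\mathcal D}=\Theta\Big(\Big[Ls^2\sum_{m,m'}(d_m-d_{m'})^2\Big]^{-1}\Big). \tag{3}
$$

This tends to zero as either $L$ or the aperture grows. Under (A1)–(A3), neither resource can improve the resolution indefinitely.

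The difference coarray is $\Lambda=\mathcal D-\mathcal D$, and $|\Lambda|\le M^2$. By nested and coprime arrays we mean those of [1], with subarray sizes proportional to $M$. Their coarrays contain all integers in $[-N,N]$ for some $N=\Theta(M^2)$.

## III. Main Result: Resolution Limits Over All Linear Geometries

The positive results use

$$
L_0=\big(36\,\epsilon^{-1}(1+\epsilon+2KsM)\,M\log M\big)^2 \tag{4}
$$

snapshots.

**Theorem 1:** Assume (A1)–(A3) and (2), with $\epsilon,c_0,\alpha$ fixed and $L\ge L_0$. In parts (a)–(c), let $K=\lceil M^\kappa\rceil$ for a fixed $\kappa\ge0$. For all sufficiently large $M$, with constants depending on the fixed parameters:

(a) If $\alpha>2$, then $\rho^*=\infty$.

(b) If $2-\kappa/2<\alpha<2$, then
$$
\rho^*=\Theta\Big(\frac{\log M}{M^2}\Big),
$$
and nested and coprime arrays attain this order.

(c) If $\kappa<1$ and $\alpha<2-\kappa/2$, then
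$$
\rho^*\le\exp\Big(-c\,\frac{M^{\min\{1,\,4-2\alpha\}-\kappa}}{\log^4M}\Big).
$$

(d) If $K$ is fixed and $3/2\le\alpha<2$, then
$$
cM^{4-2\alpha}\le\log(1/\rho^*)\le CM^{4-2\alpha}\log M .
$$

Theorem 1 follows from two non-asymptotic results, in which $s$, $\epsilon$ and $K$ are arbitrary.

**Theorem 2:** Assume (A1)–(A3). Let $\mathcal D\subset\mathbb R$ have $|\Lambda|\le n$ for an integer $n\ge2$, and put $B=sn/\epsilon$. For every $L$:

(a) If $B\le c$, then $\rho_{\mathcal D}=\infty$.

(b) If $K\ge C(1+B)^2$, then
$$
\rho_{\mathcal D}\ge c\min\Big\{1,\ \frac1n\log\frac{K}{(1+B)^2}\Big\}.
$$

(c) For every $K\ge1$, we have $\rho_{\mathcal D}\ge\exp\big(-C(1+B)^2\log(n+B)\big)$.

**Theorem 3:** Assume (A1)–(A3) and $L\ge L_0$, and put $k=\lceil\log_4(16K)\rceil$.

(a) Suppose that $\mathcal D$ consists of distinct integers, $\Lambda\supset\{-N,\dots,N\}$, and $s>8\epsilon/N$. Then $\rho_{\mathcal D}\le2k/N$.

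(b) Suppose that an integer $P\ge M^5$ satisfies
$$
K\log^4(2K)\log P\le c\min\{M,\ (sM^2/\epsilon)^2\}. \tag{5}
$$
Then some array of $M$ distinct integers has $\rho_{\mathcal D}\le1/P$.

*Proof of Theorem 1:* Apply Theorem 2 with $n=M^2$, so that $B=\Theta(M^{2-\alpha})$. Part (a) follows from Theorem 2(a).

In part (b), $K/(1+B)^2=\Theta(M^{\kappa-4+2\alpha})$ grows as a positive power of $M$. Theorem 2(b) gives the lower bound. Theorem 3(a), with $N=\Theta(M^2)$, gives the upper bound.

For (c) and the first inequality in (d), take the largest $P$ allowed by (5). Its logarithm grows at least as a positive power of $M$, so $P\ge M^5$. The second inequality in (d) is Theorem 2(c). ∎

### A. Indistinguishable Scenes

Let $V$ be the space of real-valued functions in the span of $\{e(\ell\theta):\ell\in\Lambda\}$. For real signed measures on $\mathcal I$, write $\nu\equiv\nu'$ if they have the same integral against every $Q\in V$. Since $\Lambda$ is symmetric, this says that they contribute equally to (1). A function $g$ is identified with the measure $g\,d\theta$. Define the seminorm

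$$
\|\nu\|_*=\sup\Big\{\int Q\,d\nu:\ Q\in V,\ \int_{\mathcal I}|Q|\le1\Big\}.
$$

The same definition applies to any linear functional on $V$.

By the Hahn–Banach theorem, $\|\nu\|_*\le\epsilon$ if and only if $\nu\equiv g$ for some function with $|g|\le\epsilon$. If $\mu-\mu'\equiv g$, then $\mu+g^-\equiv\mu'+g^+$, and the positive and negative parts $g^\pm$ both satisfy (A2). The two scenes, with these fields, produce identically distributed data. An estimator cannot assign probability $2/3$ to two disjoint events, so for every $L$,

$$
\|\mu-\mu'\|_*\le\epsilon\quad\Longrightarrow\quad
\rho_{\mathcal D}\ge\tfrac12\,d_H(\operatorname{supp}\mu,\operatorname{supp}\mu'). \tag{6}
$$

### B. Lower Bounds for Arbitrary Arrays

We first show that a function in $V$ can be extrapolated across a gap, at a cost that depends only on the number of lags. Related inequalities for exponential sums appear in [12], [13]. The device of averaging over the step of a linear recurrence is used in [14].

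We need the Turán–Nazarov inequality [12]. It states that if $b$ is a trigonometric polynomial with at most $j$ terms and $E\subset[0,1]$ has positive measure, then

$$
\sup|b|\le(C/|E|)^{j-1}\sup_E|b| . \tag{7}
$$

**Lemma 1:** Let $|\Lambda|\le n$, let $1\le r\le n$ be an integer, and let $\eta>0$. For all $Q\in V$ and $x\in\mathbb R$,

$$
Q(x)^2\le C_1^r\,\frac n\eta\int_{r\eta/(6n)\le|u|\le\eta}Q(x+u)^2\,du ,
$$

where $C_1\ge1$ is an absolute constant.

*Proof:* Fix $h>0$ and put $\mathbf v(\omega)=(e(j\omega))_{j=0}^{2n-1}$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of $\{\mathbf v(\ell h):\ell\in\Lambda\}$. Consider the MUSIC null spectrum

$$
S(\omega)=\|\boldsymbol\Pi\mathbf v(\omega)\|^2/(2n).
$$

It has degree less than $2n$, takes values in $[0,1]$, and vanishes at every $\ell h$. Its mean is $\operatorname{tr}\boldsymbol\Pi/(2n)\ge1/2$. Hence $E=\{\omega\in[0,1]:S(\omega)\ge1/4\}$ has measure at least $1/3$.

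Let $b$ have frequencies $|j|<r$. By Markov's inequality, $|b|^2\le6\int_E|b|^2$ on a subset of $E$ of measure at least $1/6$. Applying (7) to this subset gives

$$
\int_0^1|b|^2\le C^r\int_0^1S|b|^2 .
$$

Consequently, the map sending $b$ to the part of $Sb$ with frequencies $|j|<r$ is positive definite, and its inverse has norm at most $C^r$. Choose $b$ so that its image is the constant $1$. Then

$$
S(\omega)b(\omega)=1-\sum_{r\le|j|\le3n}w_je(j\omega),\qquad
\sum_j|w_j|^2\le\int_0^1|b|^2\le C^{2r}.
$$

Evaluating at each $\omega=\ell h$ shows that $Q(x)=\sum_jw_jQ(x+jh)$ for all $Q\in V$. Therefore, for every $h>0$,

$$
Q(x)^2\le C^{2r}\sum_{r\le|j|\le3n}Q(x+jh)^2 .
$$

Average over $h\in[h_0,2h_0]$, where $h_0=\eta/(6n)$, and substitute $u=jh$. Only values $rh_0\le|u|\le\eta$ occur. The weight of a given $u$ is at most $h_0^{-1}\sum1/j$, summed over the integers $j\in[|u|/(2h_0),|u|/h_0]$. This is at most $2/h_0$, which proves the lemma. ∎

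The next lemma replaces a source by a bounded field and a few point masses. Its proof alternates truncation, in the spirit of [15], with Maurey's empirical method [16].

**Lemma 2:** Let $\Omega_0\subset\Omega_1\subset\cdots\subset\mathcal I$ have positive measure, and let $\Gamma\ge1$ be an integer. Suppose that all $Q\in V$ satisfy

$$
\sup_{\Omega_i}Q^2\le2^i\,\Gamma\int_{\Omega_{i+1}}Q^2\qquad(i\ge0). \tag{8}
$$

Put $K_0=2^{18}(s\Gamma/\epsilon)^2$. There is a random set $\Xi$ of at most $2^{14}\Gamma K_0$ points with the following property. For each $t\in\mathcal I$ satisfying

$$
Q(t)^2\le\Gamma\int_{\Omega_0}Q^2\qquad(Q\in V), \tag{9}
$$

with probability at least $1/2$ there is a signed measure $\nu$ such that

- $\nu$ has at most $K_0$ atoms, all in $\Xi\cap\bigcup_i\Omega_i$;
- each atom has weight of magnitude at most $s$;
- $\|s\delta_t-\nu\|_*\le\epsilon$.

*Proof:* For $i\ge0$, set

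$$
N_i=2^{13}4^i\Gamma,\qquad b_i=16^{-i}s\sqrt\Gamma,\qquad \epsilon_i=2^{-i-1}\epsilon .
$$

Draw independent uniform points $\xi_{ij}\in\mathcal I$ for $1\le j\le N_i$. Let $\Xi$ consist of those with $4^i\le K_0$. Summing the geometric series gives the bound on $|\Xi|$.

We construct functions $h_i$ supported on $\Omega_i$, with $\|h_i\|_2\le b_i$. Each $h_i$ depends only on $t$ and the points of earlier stages. By (9), the Riesz representer of $Q\mapsto sQ(t)$ in $V\subset L^2(\Omega_0)$ gives $h_0\equiv s\delta_t$ with $\|h_0\|_2\le b_0$.

Given $h_i$, isolate its large values and sample them:

$$
u_i=h_i\mathbf 1\{|h_i|>\epsilon_i\},\qquad
\nu_i=\frac1{N_i}\sum_{j=1}^{N_i}u_i(\xi_{ij})\,\delta_{\xi_{ij}} .
$$

Let $(\psi_p)$ be an orthonormal basis of $V$ in $L^2(\Omega_{i+1})$. By (8), $\sum_p\psi_p^2\le2^i\Gamma$ on $\Omega_i$. The function

$$
\widetilde h=\mathbf 1_{\Omega_{i+1}}\sum_p\Big(\int\psi_pu_i-\int\psi_p\,d\nu_i\Big)\psi_p
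$$

satisfies $\widetilde h\equiv u_i-\nu_i$. Each coefficient is the error of a sample mean. Conditionally on earlier stages,

$$
\mathbb E\|\widetilde h\|_2^2\le\frac1{N_i}\int u_i^2\sum_p\psi_p^2\le2^{-13-i}b_i^2 .
$$

Set $h_{i+1}=\widetilde h$ if $\|\widetilde h\|_2\le b_{i+1}$. Otherwise set $h_{i+1}=0$ and declare failure. By Markov's inequality, the total failure probability is at most $\sum_i2^{-5-i}=1/16$.

Let $A_i$ be the number of nonzero atoms of $\nu_i$. The set $\{u_i\ne0\}$ has measure at most $b_i^2/\epsilon_i^2$, so

$$
\mathbb EA_i\le N_ib_i^2/\epsilon_i^2=16^{-i}K_0/8 .
$$

Thus $\mathbb E\sum_i4^iA_i\le K_0/4$, and $\sum_i4^iA_i\le K_0$ with probability at least $3/4$. On this event, $\nu=\sum_i\nu_i$ has at most $K_0$ atoms, all in $\Xi\cap\bigcup_i\Omega_i$.

The sampled points are almost surely distinct, and the expected sum of squared weights is at most $\sum_ib_i^2/N_i\le2^{-12}s^2$. Hence all weights have magnitude at most $s$, except with probability $2^{-12}$.

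All three favorable events occur together with probability greater than $1/2$. When they do, for every $J$,

$$
s\delta_t\equiv\sum_{i<J}(h_i-u_i)+\sum_{i<J}\nu_i+h_J .
$$

Here $|h_i-u_i|\le\epsilon_i$, $\sum_i\epsilon_i=\epsilon$, and $\|h_J\|_2\to0$. Letting $J\to\infty$ completes the proof. ∎

*Proof of Theorem 2:* Put $x_i=\frac12-2^{-i-2}$. Lemma 1, with $r=1$ and $\eta=2^{-i-3}$, gives

$$
\sup_{|x|\le x_i}Q(x)^2\le8C_12^in\int_{|\theta|\le x_{i+1}}Q^2 . \tag{10}
$$

Below, $C_2$ is a sufficiently large absolute integer.

*Part (a).* Take $\Omega_i=[-x_i,x_i]$ and $\Gamma=C_2n$. Then (8) follows from (10). Lemma 1 with $\eta=1/8$ gives (9) for every $|t|\le1/8$.

Apply Lemma 2 with $\epsilon$ replaced by $2^{10}s\Gamma$. Then $K_0=1/4$, which forces $\nu=0$. Consequently,

$$
\|s\delta_t\|_*\le2^{10}s\Gamma\qquad(|t|\le1/8). \tag{11}
$$

If $B\le2^{-10}/C_2$, the right side is at most $\epsilon$. Apply (6) to $s\delta_0$ and the empty scene.

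*Part (b).* Fix an integer $1\le r\le n$, and put

$$
\gamma=\frac r{96n},\qquad \Omega_i=\{\theta:\gamma\le|\theta|\le x_i\}.
$$

If $|x|\le\gamma$ and $2\gamma\le|u|\le1/8$, then $x+u\in\Omega_0$. Lemma 1 with $\eta=1/8$ therefore gives

$$
\sup_{|x|\le\gamma}Q(x)^2\le8C_1^rn\int_{\Omega_0}Q^2,
\qquad\text{and so}\qquad
\int_{-\gamma}^{\gamma}Q^2\le rC_1^r\int_{\Omega_0}Q^2 .
$$

Together with (10), these inequalities establish (8), and (9) at $t=0$, with $\Gamma=C_2^rn$.

Write $Z=K/(1+B)^2$, and choose

$$
r=\min\Big\{n,\Big\lfloor\frac{\log Z}{4\log C_2}\Big\rfloor\Big\}.
$$

When $Z$ exceeds an absolute constant, we have $r\ge1$, $r\ge c\min\{n,\log Z\}$, and

$$
K_0=2^{18}C_2^{2r}B^2\le2^{18}K/\sqrt Z\le K-1 .
$$

Lemma 2 supplies $\nu=\sum_jw_j\delta_{\xi_j}$, with at most $K-1$ atoms, $|\xi_j|\ge\gamma$ and $|w_j|\le s$. Define

$$
\mu=s\delta_0+\sum_j(s+w_j^-)\delta_{\xi_j},\qquad
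\mu'=\sum_j(s+w_j^+)\delta_{\xi_j}.
$$

Both scenes satisfy (A1), and $\mu-\mu'=s\delta_0-\nu$. Their supports are at Hausdorff distance at least $\gamma$. By (6), $\rho_{\mathcal D}\ge r/(192n)$, as required.

*Part (c).* Use the sets $\Omega_i$ and the value $\Gamma$ from part (a). Apply Lemma 2 with $\epsilon/3$ in place of $\epsilon$, so that $K_0=2^{18}(3s\Gamma/\epsilon)^2\le CB^2$.

The construction is measurable in $t$, and $\Xi$ does not depend on $t$. By Fubini's theorem, some realization works for a set of $t\in[-\frac18,\frac18]$ of measure at least $1/8$. Call the resulting measures $\nu_t$. By (11),

$$
\|\nu_t\|_*\le\epsilon(1+\sqrt{K_0}).
$$

There are at most $(1+|\Xi|)^{K_0}$ possible supports. For each support, the measures lie in a space of dimension at most $K_0$. The usual volume bound covers them by $(13+12\sqrt{K_0})^{K_0}$ balls of radius $\epsilon/6$. The total number of balls is therefore at most

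$$
\mathcal N=\exp\big(C(1+B)^2\log(n+B)\big).
$$

Some ball contains $\nu_t$ and $\nu_{t'}$ with $|t-t'|\ge1/(16\mathcal N)$. The triangle inequality gives $\|s\delta_t-s\delta_{t'}\|_*\le\epsilon$, and (6) finishes the proof. ∎

### C. Arrays That Attain the Limits

For integer arrays, (6) has a converse with finitely many snapshots.

**Lemma 3:** Let $\mathcal D$ consist of distinct integers, and let $L\ge L_0$. Suppose that $\|\mu-\mu'\|_*>2\epsilon$ for any two scenes such that $\mu$ has a source farther than $\rho$ from every source of $\mu'$. Then $\rho_{\mathcal D}\le\rho$.

*Proof:* For distinct integer positions, $\int_{\mathcal I}\mathbf a\mathbf a^Hd\theta=\mathbf I$. Hence $\|\mathbf R\|\le1+\epsilon+2KsM$, and the entry of $\mathbf R$ at lag $\ell$ is

$$
R_\ell=\int e(\ell\theta)\,\big(d\mu+(1+f)\,d\theta\big).
$$

For each $\ell\in\Lambda$, choose one entry $\widehat R_\ell$ of the sample covariance $\widehat{\mathbf R}$, using transposed entries for opposite lags. Define a functional $Y$ on $V$ by $Y(\sum_\ell q_\ell e(\ell\theta))=\sum_\ell q_\ell\widehat R_\ell$. On $V$,

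$$
Y=\mu+(1+f+W)\,d\theta,\qquad
W(\theta)=\sum_{\ell\in\Lambda}(\widehat R_\ell-R_\ell)e(-\ell\theta).
$$

For fixed $\theta$, we have $W(\theta)=\operatorname{tr}\big(\mathbf H(\widehat{\mathbf R}-\mathbf R)\big)$, where $\mathbf H$ is Hermitian and $\|\mathbf H\|_F\le M$. Its variance is

$$
\operatorname{tr}(\mathbf{HRHR})/L\le M^2\|\mathbf R\|^2/L .
$$

A quadratic polynomial $X$ in Gaussian variables satisfies $(\mathbb E|X|^p)^{1/p}\le(p-1)(\mathbb EX^2)^{1/2}$ for $p\ge2$ [17, Ch. 5]. Take $p=4\log M$, integrate over $\theta$, and apply Markov's inequality. With probability at least $1-M^{-4}$,

$$
\|W\|_p\le \mathrm e\,pM\|\mathbf R\|/\sqrt L .
$$

Every $Q\in V$ satisfies $\|Q\|_\infty\le M^2\|Q\|_1$, so $\|Q\|_{p/(p-1)}\le M^{2/p}\|Q\|_1=\sqrt{\mathrm e}\,\|Q\|_1$. Hölder's inequality and (4) give

$$
\|W\|_*\le18\,M\log M\,\|\mathbf R\|/\sqrt L\le\epsilon/2 .
$$

Let $\widehat\mu$ minimize $\|Y-\widehat\mu-(1+\epsilon/2)\,d\theta\|_*$ over the compact class (A1). Since $|f-\epsilon/2|\le\epsilon/2$, the true scene attains a value at most $\epsilon$. Thus $\|\widehat\mu-\mu\|_*\le2\epsilon$. Applying the hypothesis in both orders shows that the two supports are within Hausdorff distance $\rho$. ∎

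*Proof of Theorem 3:* We use the normalized Fejér kernel

$$
F_m(\theta)=\Big(\frac{\sin\pi m\theta}{m\sin\pi\theta}\Big)^2 .
$$

It has degree $m-1$ and satisfies $0\le F_m\le F_m(0)=1$ and $\int_{\mathcal I}F_m=1/m$. Also, $F_m\le1/4$ at distance at least $1/m$ from the integers. In both parts, $x$ denotes a source of $\mu$ farther than $\rho$ from every source of $\mu'$.

*Part (a).* Put $\rho=2k/N$ and

$$
Q(\theta)=F_{\lceil N/2\rceil}(\theta-x)\,F_{\lceil N/(2k)\rceil}(\theta-x)^k .
$$

Its degree is at most $N$, so $Q\in V$. Moreover, $Q\ge0$, $Q(x)=1$ and $\|Q\|_1\le2/N$. On the support of $\mu'$, we have $Q\le4^{-k}\le1/(16K)$. Hence $\int Q\,d(\mu-\mu')\ge s/2$, and

$$
\|\mu-\mu'\|_*\ge sN/4>2\epsilon .
$$

Lemma 3 applies.

*Part (b).* Put $\rho=1/P$. We build a coarray from long consecutive segments at random offsets. The segments suppress the field, and the offsets separate the sources.

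*Step 1: the array.* We use the following consequence of [18, Theorem 1.1]. For large $P$ and some $q\le CK\log^2(2K)\log P$, independent uniform $r_1,\dots,r_q\in\{0,\dots,P-1\}$ satisfy, with probability tending to one as $P\to\infty$,

$$
\frac1q\sum_{i=1}^q\Big|\sum_{j=0}^{P-1}z_je(-r_ij/P)\Big|^2\ge\frac12\|\mathbf z\|_2^2 \tag{12}
$$

for all $\mathbf z\in\mathbb C^P$ with at most $2K$ nonzero entries.

For small enough $c$, condition (5) forces $M$ and $P$ to be large and gives $8kq\le M/4$. The probability that two of the $r_i$ are at cyclic distance less than $M^2$ is at most $M^4/P\le1/M$. Fix a realization with no such pair for which (12) holds. Define

$$
T=\{r_i+jP:\ 1\le i\le q,\ -4k\le j<4k\}.
$$

Then $|T|=8kq$, and distinct elements of $T$ differ by at least $M^2$.

Let $m_1=\lfloor M/2\rfloor$, $m_2=\lfloor M/(4|T|)\rfloor$ and $m=m_1m_2$. Take

$$
\mathcal D=\{0,\dots,m_1-1\}\ \cup\ \{\tau+jm_1:\ \tau\in T,\ -m_2<j\le m_2\},
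$$

and add integer positions if needed to reach $M$ sensors. The coarray contains $\tau+j$ for all $\tau\in T$ and $|j|<m$. Furthermore,

$$
M^2/(192kq)\le m\le M^2 . \tag{13}
$$

*Step 2: a test function.* Put $d\nu=F_m(\theta-x)\,d(\mu-\mu')$ and $\widehat\nu(\ell)=\int e(-\ell\theta)\,d\nu$. For a unit vector $(\beta_\tau)_{\tau\in T}$, the function

$$
Q(\theta)=F_m(\theta-x)\operatorname{Re}\sum_{\tau\in T}\beta_\tau e(\tau\theta)
$$

belongs to $V$. The spacing of $T$ exceeds the degree of $F_m$, so

$$
\int_{\mathcal I} F_m(\theta-x)\Big|\sum_\tau\beta_\tau e(\tau\theta)\Big|^2d\theta=\frac1m .
$$

The Cauchy–Schwarz inequality gives $\|Q\|_1\le1/m$. Optimizing over $\beta$,

$$
\|\mu-\mu'\|_*\ge m\Big(\sum_{\tau\in T}|\widehat\nu(\tau)|^2\Big)^{1/2}. \tag{14}
$$

*Step 3: off-grid sources.* We apply (12) on cosets, as in multicoset sampling [19]. Let $\varphi$ be the $k$-fold convolution of the uniform density on a centered interval of length $1/(2kP)$. Since $k\ge2$, it is continuous. It is supported in $[-\frac1{4P},\frac1{4P}]$ and satisfies

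$$
\int\varphi^2\ge2P,\qquad |\widehat\varphi(\ell)|\le\min\{1,(kP/|\ell|)^k\}.
$$

Let $G=\nu*\varphi$ on the circle. All negative atoms of $\nu$ are farther than $1/P$ from $x$. Thus $G(\theta)\ge s\varphi(\theta-x)$ within distance $1/(4P)$ of $x$, and $\int G^2\ge2Ps^2$.

For every $t$, the vector $z_j=G(t+j/P)$ has at most $2K$ nonzero entries. Its discrete Fourier transform is

$$
\sum_jz_je(-rj/P)=P\sum_{\ell\in r+P\mathbb Z}\widehat\nu(\ell)\widehat\varphi(\ell)e(\ell t).
$$

Insert this in (12) and integrate over $t\in[0,1]$. By Parseval's identity,

$$
\frac1q\sum_{i=1}^q\sum_{\ell\in r_i+P\mathbb Z}|\widehat\nu(\ell)\widehat\varphi(\ell)|^2\ge\frac1{2P}\int G^2\ge s^2 .
$$

Since $|\widehat\nu|\le4Ks$, the lags outside $T$ contribute to the left side at most

$$
2(4Ks)^2\sum_{j\ge4k}(k/j)^{2k}\le128K^2s^2\,16^{-k}\le s^2/2 .
$$

Therefore $\sum_{\tau\in T}|\widehat\nu(\tau)|^2\ge qs^2/2$. Combining this with (13) and (14) gives

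$$
\|\mu-\mu'\|_*\ge\frac{sM^2}{272\,k\sqrt q}.
$$

Finally, $k^2q\le CK\log^4(2K)\log P$. By (5), the last bound exceeds $2\epsilon$, and Lemma 3 applies. ∎

**Remark:** Theorems 2 and 3 give the SNR cost of improving on the nested array. By Theorem 2(a) and (b), any array with $\rho_{\mathcal D}<c/M^2$ requires

$$
s\ge c\,\epsilon\sqrt K/M^2 .
$$

Conversely, if $K\le cM/\log^5M$ and $L\ge L_0$, Theorem 3(b) gives resolution $M^{-5}$ as soon as

$$
s\ge C\epsilon\sqrt K\,\log^{5/2}M/M^2 .
$$

Up to logarithmic factors, the SNR needed for a constant-factor improvement on $M^{-2}$ thus already buys a polynomial improvement.

## IV. Comparison of Array Geometries

The experiments in [1] compare uniform, nested, coprime and random arrays. We compare the same families analytically under (A1)–(A3).

A ULA has $2M-1$ lags. Theorems 2(a) and 3(a) place its SNR wall at $\Theta(\epsilon/M)$, and that of nested and coprime arrays at $\Theta(\epsilon/M^2)$. A random array shows that a large aperture alone does not secure the lower wall.

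**Proposition 1:** Assume (A1)–(A3). Let $M\ge32$ and $N\ge M^2/8$, and draw the positions independently and uniformly from $\{0,\dots,N-1\}$. If

$$
s\le\frac{c\,\epsilon}{M^{3/2}\sqrt{\log N}},
$$

then, with probability at least $1-1/N$, $\rho_{\mathcal D}=\infty$ for every $L$.

*Proof:* For $\ell\ne0$, put $\pi_\ell=\mathbb P(\ell\notin\Lambda)$. Each new sensor can create the lag $\ell$ from at most $2M$ positions, so

$$
\pi_\ell\ge(1-2M/N)^M\ge \mathrm e^{-32}.
$$

Consider the real trigonometric polynomial

$$
g(\theta)=1+\sum_{0<|\ell|<N}\Big(1-\frac{\mathbf 1\{\ell\notin\Lambda\}}{\pi_\ell}\Big)e(-\ell\theta).
$$

Its coefficients equal one on $\Lambda$, so $g\equiv\delta_0$. Also, $\mathbb Eg(\theta)=1$.

Moving one sensor changes at most $4M$ indicators, and hence changes $g(\theta)$ by at most $CM$. Apply McDiarmid's inequality and a union bound at $8N$ equispaced points. With probability at least $1-1/N$, we get $|g|\le CM^{3/2}\sqrt{\log N}$ at all of them. Bernstein's inequality $\|g'\|_\infty\le2\pi N\|g\|_\infty$ extends the bound to every $\theta$, at the cost of a factor of two. Thus $\|s\delta_0\|_*\le\epsilon$, and (6) applies with the empty scene. ∎

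The table summarizes the comparison for fixed $\epsilon$ and large $M$. The statements about the random array hold with high probability.

| Geometry | $L\cdot\mathrm{CRB}$ in white noise, from (3) | Under (A1)–(A3) |
|---|---|---|
| ULA | $\Theta(M^{2\alpha-4})$ | No reliable detection for $\alpha>1$ |
| Random, $N=M^2$ | $\Theta(M^{2\alpha-6})$ | No reliable detection for $\alpha>3/2$ |
| Nested or coprime | $\Theta(M^{2\alpha-6})$ | Resolution $O(M^{-2}\log(2K))$ for $\alpha<2$ and $L\ge L_0$ |

The last two families have the same order of CRB. For $3/2<\alpha<2$, one localizes every admissible scene while the other cannot reliably detect a single source.

## V. Conclusion

Under an unknown bounded noise field, with source powers known within a factor of two, we determined the order of the best resolution over all linear arrays for $2-\kappa/2<\alpha<2$. Nested and coprime arrays are order-optimal throughout this range. For $\kappa<1$, both ends of the range are sharp: detection is impossible above it, and super-polynomially fine resolution is possible below it.

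For $\kappa\ge1$, we have not shown that the boundary $\alpha=2-\kappa/2$ is sharp, because the construction in Theorem 3(b) uses more than $K$ sensors. The exponent in Theorem 1(c) is matched by a converse only for fixed $K$ and $\alpha\ge3/2$. We make no claim about the computational cost of the estimator. Finally, (A2) imposes no smoothness on the field, and smoother fields may permit lower walls.
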